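# WHEN DOES A KRYLOV FLOOR SURVIVE A CHANGE OF PRECONDITIONER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent behavioral test for in-context regression compares a model with the best output of $k$ gradient-style updates whose scalar coefficients are tuned on each prompt. With one preconditioner, the resulting risk floor stays positive until $k$ reaches the dimension $d$. We ask what remains when the preconditioner may change between updates. A single switch removes the floor after $\lceil 2\sqrt{d+1}\rceil-2$ updates. In 20 dimensions, four identity updates followed by four Jacobi updates reach every coefficient vector. For menus of $s$ prompt-independent preconditioners, we find the exact threshold at every context length $n\ge d$: the floor is bounded away from zero over all menus if and only if $k+t_s(k)<d$, where $t_s(k)$ is the Turán number. Below the square-root scale, the test is stable. When $k=o(\sqrt{d/\log d})$, no such menu with at most $d$ members lowers the Gaussian Krylov floor by more than a factor $e^{o(k)}$. The lower bounds allow arbitrary matrices and unbounded coefficients chosen with knowledge of the answer.

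## 1 INTRODUCTION

If a transformer beats every method that takes $k$ gradient steps with one preconditioner, could it also beat every method that uses two? Anonymous (2026) give a whole family of updates its best coefficients on each prompt, and then compare its risk with a model's. With 22 examples in 20 dimensions, their 12-layer models outperform the 12-update oracle, even when it picks a preconditioner from a five-member menu.

That oracle keeps its choice throughout the run. The authors note that changing preconditioners enlarges the class, but do not measure by how much. The extension matters because a standard account of linear attention gives each layer its own preconditioner (Ahn et al., 2023).

The enlargement is quadratic. A run of $k$ updates has about $k^2/2$ scalar coefficients. With one preconditioner, all but $k$ are redundant, which is why the outputs form a Krylov space. Each pair of updates with different preconditioners can restore one coefficient. For the best menu, the floor disappears exactly when this count reaches $d$ (Table 1).

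Table 1: **A second preconditioner does most of the damage.** Entries are the smallest budget at which the floor, minimized over fixed menus of size $s$, is zero (Theorem 4). They do not depend on $n\ge d$.

| $d$ | $s=1$ | $s=2$ | $s=3$ | $s=5$ | One per update |
|---|---|---|---|---|---|
| 20 | 20 | 8 | 7 | 6 | 6 |
| 100 | 100 | 19 | 16 | 15 | 14 |
| 1000 | 1000 | 62 | 54 | 49 | 45 |

We make three contributions:

- **A collapse inside the original menu.** One switch from identity to Jacobi puts every query-linear predictor in the 8-update class at $d=20$.
- **The exact collapse budget.** We determine it for every dimension, context length $n\ge d$, and size of a fixed menu.
- **A floor for layer-dependent preconditioners.** The Krylov rate survives whenever the number of prompt-tuned scalars is $o(d/\log d)$. Query lower bounds do not give this, because the oracle's coefficients may depend on the entire prompt.

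## 2 THE SWITCHING ORACLE

### 2.1 Task, risk, and a rival that may switch

Let $n\ge d\ge2$. The design $X\in\mathbb R^{n\times d}$ and teacher $w\in\mathbb R^d$ have independent standard Gaussian entries. Put $S=X^\top X$ and $r=Sw$; dividing both by $n$ would change none of our results. On a standard Gaussian query $q$, the predictor $q^\top z$ has normalized risk $\|z-w\|^2/d$. The identity floor is

$$F_{n,k}^2=\frac1d\,\mathbb E\operatorname{dist}\big(w,\operatorname{span}\{r,Sr,\dots,S^{k-1}r\}\big)^2 .$$

A *menu* is a list $\mathcal M=(C_1,\dots,C_s)$ of real $d\times d$ matrices. It is *fixed* if it does not depend on the prompt. A *run* with schedule $\sigma\in\{1,\dots,s\}^k$ starts from $V_0=\{0\}$ and forms

$$p_j=C_{\sigma_j}(\alpha_jr-Sz_{j-1}),\qquad V_j=\operatorname{span}\{p_1,\dots,p_j\},\tag{1}$$

with any $\alpha_j\in\mathbb R$ and $z_{j-1}\in V_{j-1}$. It may output any vector in $V_k$. Writing $p_0=w$, an equivalent form is

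$$p_j=C_{\sigma_j}S\sum_{i=0}^{j-1}\gamma_{ji}\,p_i,\qquad\gamma_{ji}\in\mathbb R.\tag{2}$$

Let $\mathcal Z_\sigma$ be the set of all outputs. The *switching floor* is

$$\widetilde F^2_{n,k,\mathcal M}=\frac1d\,\mathbb E\min_\sigma\operatorname{dist}(w,\mathcal Z_\sigma)^2 .\tag{3}$$

Rational coefficients give a dense set of outputs, so (3) is the infimum of the risk over measurable prompt-dependent choices. Requiring $\alpha_j=1$, so that each direction is a preconditioned negative gradient, gives the same floor by rescaling and continuity. Allowing only constant schedules recovers the menu oracle of Anonymous (2026).

### 2.2 Only pairs of unlike updates add freedom

Let $E(\sigma)$ be the number of pairs $1\le i<j\le k$ with $\sigma_i\ne\sigma_j$.

**Proposition 1 (Normal form).** *The outputs of the runs*

$$p_j=C_{\sigma_j}S\Big(p_{j-1}+\sum_{1\le i<j,\ \sigma_i\ne\sigma_j}\theta_{ij}\,p_{i-1}\Big),\qquad\theta\in\mathbb R^{E(\sigma)},\tag{4}$$

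*are dense in $\mathcal Z_\sigma$.*

*Proof.* By continuity, consider a run (2) with every $\gamma_{j,j-1}\ne0$. We construct a run $p'$ of the form (4) in which $p'_j$ is a nonzero multiple of $p_j$ modulo $V_{j-1}$.

Suppose this has been done before step $j$. The sum in (2) is then a combination of $p'_0,\dots,p'_{j-1}$ whose last coefficient is nonzero. Rescale that coefficient to one. For each $i<j$ with $\sigma_i=\sigma_j$, in decreasing order, cancel the coefficient of $p'_{i-1}$ by subtracting a multiple of the bracket used at step $i$. Each subtraction changes the new direction by a multiple of $p_i'\in V_{j-1}$. □

The maximum of $E(\sigma)$ is the *Turán number* $t_s(k)$, the number of edges of the complete $s$-partite graph on $k$ vertices with parts as equal as possible. In particular, $t_1(k)=0$, $t_2(k)=\lfloor k^2/4\rfloor$, and $t_s(k)=\binom k2$ for $s\ge k$.

This count does not by itself bound the floor. The output set moves with $w$, so it could contain $w$ despite having small dimension.

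## 3 RESULTS

### 3.1 One switch removes the floor after about $2\sqrt d$ updates

The construction adapts the baby-step giant-step scheme of Paterson & Stockmeyer (1973).

**Lemma 2 (Horner stage).** *Suppose $a$ updates have been made, and let $\mathcal W=\mathbb Rw+V_a$. The possible outputs after $b$ further updates with $C$ are exactly*

$$V_a+\sum_{l=1}^b(CS)^l\,\mathcal W .$$

*Proof.* Containment follows by induction on $b$. Conversely, given $u_1,\dots,u_b\in\mathcal W$, take $p_{a+1}=CSu_b$ and $p_{a+l+1}=CS(p_{a+l}+u_{b-l})$. Then $p_{a+b}=\sum_l(CS)^lu_l$. □

**Theorem 3 (One switch).** *Let $C$ be either the Jacobi preconditioner $\operatorname{diag}(S)^{-1}$ or a fixed symmetric positive-definite (SPD) matrix with distinct eigenvalues. Make $a\ge1$ identity updates and then $b\ge1$ updates with $C$. Almost surely:*

1. *If $(a+1)(b+1)>d$, every vector in $\mathbb R^d$ is an output.*
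2. *Otherwise, $w$ is at positive distance from the set of outputs.*

Appendix A.1 supplies the rank computation. Balancing $a$ and $b$ gives a zero floor at $k=\lceil2\sqrt{d+1}\rceil-2$. At $d=20$, the choice $a=b=4$ suffices.

The fixed matrix may be arbitrarily close to the identity. For budgets from this value up to $d-1$, the switching floor is therefore discontinuous at the menu $(I,I)$.

### 3.2 Turán numbers give the exact collapse budget

**Theorem 4 (Exact threshold).** *Let $n\ge d\ge2$ and $s,k\ge1$.*

1. *If $k+t_s(k)<d$, there is a constant $c(n,d,s)>0$ such that $\widetilde F^2_{n,k,\mathcal M}\ge c(n,d,s)$ for every fixed menu of $s$ real matrices.*
2. *If $k+t_s(k)\ge d$, some menu of $s$ coordinate projections has floor zero. Adding $\varepsilon I$ to its members gives SPD menus whose floors tend to zero as $\varepsilon\downarrow0$.*

Appendices C.2 and A.2 prove the two parts. For fixed $s\ge2$, the threshold is asymptotic to $\sqrt{2ds/(s-1)}$. With one matrix per update, it is the least $k$ with $k(k+1)/2\ge d$.

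For $s=2$, the threshold equals the budget in Theorem 3. Thus no fixed pair of matrices, under any pattern of alternation, removes the floor sooner than a single switch from the identity to an SPD matrix with distinct eigenvalues.

### 3.3 Below the square-root scale, the Krylov rate survives

A *family with $E$ free scalars* is a run (2) with a fixed menu and schedule, in which each $\gamma_{ji}$ is a given polynomial of degree at most $d$ in $\theta\in\mathbb R^E$. On each prompt, the oracle chooses $\theta$ and any output in $V_k$.

**Theorem 5 (Stability).** *There is an absolute constant $c$ with the following property. Let the oracle choose, on each prompt, among $M$ families with $k$ updates and at most $E$ free scalars each. If*

$$\delta=c\sqrt{\frac{(E+k)\log d+\log M}{d}}<1,$$

*then its risk is at least $(1-\delta)^kF_{n,k}^2$, for every $n\ge d$.*

The proof is in Appendix C.3. It assumes nothing about the norms, ranks, or symmetry of the matrices, or about the size of $\theta$.

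**Corollary 6 (What the identity floor still excludes).** *As $d\to\infty$, the following hold uniformly over $n\ge d$ and fixed menus with at most $d$ members.*

1. *If $k=o((d/\log d)^{1/4})$, then $\widetilde F^2_{n,k,\mathcal M}\ge(1-o(1))F^2_{n,k}$.*
2. *If $k=o(\sqrt{d/\log d})$, then $\widetilde F^2_{n,k,\mathcal M}\ge e^{-o(k)}F^2_{n,k}$.*
3. *If $k=o(d/\log d)$, the bound $e^{-o(k)}F^2_{n,k}$ holds for the zero-initialized momentum methods*
$$z_j=z_{j-1}+\eta_jC_{\sigma_j}(r-Sz_{j-1})+\beta_j(z_{j-1}-z_{j-2}),$$
*with all $\eta_j,\beta_j,\sigma_j$ chosen separately for each prompt.*

*Proof.* Take $M\le d^k$. For the first two parts, Proposition 1 gives $E\le k^2/2$, so $\delta=O(k\sqrt{\log d/d})$. For the third, $E=2k$ and the coefficients in (2) have degree at most $k$. □

When $n/d$ stays above a constant larger than one, $F_{n,k}^2$ decays exponentially in $k$. The factor $e^{-o(k)}$ then cannot improve its rate.

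## 4 BOUNDING COEFFICIENTS CHOSEN IN HINDSIGHT

Both lower bounds rest on one deformation. If a run comes unusually close to $w$, we move $w$ away and adjust $S$ so that the run sees the same gradients. This map expands probability. When the coefficients are chosen in hindsight, it remains at most $d^{O(E)}$-to-one and loses at most $E$ expanding directions. The prompts on which some run comes that close must therefore be rare.

### 4.1 Gradient-preserving transformations

Fix a step $j<d$. Write $\omega=(S,w)$, $p=(p_1,\dots,p_j)$, and $\rho_i=\operatorname{dist}(w,V_i)$. Define

$$W=[w,p_1,\dots,p_{j-1}],\qquad Y=SW,\qquad P_+=[p_1,\dots,p_j].$$

We use one of two projectors $\Pi$, of rank $m$:

- **Oblique:** $\Pi=I-P_+(Y^\top P_+)^{-1}Y^\top$, with $m=d-j$. It is defined when $Y^\top P_+$ is invertible.
- **Orthogonal:** $\Pi$ projects onto the orthogonal complement of the columns of $[P_+,Y]$, with $m=d-2j$. It is defined when those columns are independent.

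Call $(p,\omega)$ *regular* when the chosen projector is defined. Regularity is the nonvanishing of a polynomial, and it implies that $W$ has full column rank. Both projectors satisfy $\Pi V_j=0$ and $Y^\top\Pi=0$. For fixed $p$, both depend on $\omega$ only through the range of $Y$.

For $t\ge0$, put $x=\Pi w$ and $w_t=w+tx$. Let $v$ and $v_t$ be the projections of $w$ and $w_t$ onto $V_{j-1}^\perp$, so that $\|v\|=\rho_{j-1}$. When $t\|x\|<\|v\|$, define

$$N=Y(W^\top Y)^{-1}Y^\top,\quad\Sigma=S-N,\quad R_t=I-\frac{v_tv_t^\top}{\|v_t\|^2},\quad S_t=N+R_t\Sigma R_t .\tag{5}$$

The deformation is $\psi_t(p,\omega)=(S_t,w_t)$. Appendix B shows that it preserves $Y$. For fixed $p$, it also multiplies probability locally by at least

$$J_t=(1+t)^m\exp\Big(\frac{\|w\|^2-\|w_t\|^2}2\Big)\Big(\frac{\langle v,v_t\rangle}{\|v_t\|^2}\Big)^{n-j}.\tag{6}$$

### 4.2 A union bound over real coefficients

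**Proposition 7 (Hindsight bound).** *Fix a family with $E$ free scalars, a step $j\le k<d$, and one of the two projectors. Fixed offset vectors $o_i$ may be added to the right sides of (2).*

*Let $\mathcal B$ be the set of pairs $(\theta,\omega)$ for which $(p,\omega)$ is regular and satisfies one or two given strict polynomial inequalities of degree at most $10d$. Let $\Omega_0$ be a Borel set of prompts, $T>0$, and $L\in\mathbb R$. Suppose that every $(\theta,\omega)\in\mathcal B$ with $\omega\in\Omega_0$ satisfies*

$$T\|x\|\le\frac{\|v\|}2,\qquad\frac1T\int_0^T\log\frac{J_t}{(1+t)^E}\,dt\ge L .$$

*Then, for an absolute constant $c_0$,*

$$\mathbb P\{\omega\in\Omega_0:\ (\theta,\omega)\in\mathcal B\text{ for some }\theta\}\le d^{\,c_0(E+k)}e^{-L}.$$

Appendix B gives the proof. The oblique projector has exactly $d-j$ expanding directions, which yields the sharp count in Theorem 4. The orthogonal projector gives up $j$ of them, but yields the sharp rate in Theorem 5.

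## 5 RELATION TO PRIOR WORK

**Oracle floors and layerwise updates.** The prompt-adaptive oracle and its preconditioner menu are due to Anonymous (2026), who derive the identity floor from the Gaussian MINRES law of Paquette & Trogdon (2023). Ahn et al. (2023) relate linear attention to gradient descent with layer-specific matrices. Theorems 4 and 5 show how far the oracle test extends to such updates.

**Variable and multiple preconditioners.** Flexible Krylov methods allow a new preconditioner at every step (Saad, 1993; Notay, 2000). Knyazev & Lashuk (2007) show that this can slow conjugate gradients to the rate of steepest descent. Those results concern prescribed coefficient rules, whereas we optimize over all coefficients.

Multipreconditioned methods enlarge the search space by applying several preconditioners per iteration (Bridson & Greif, 2006; Greif et al., 2017). Each new dimension there costs a product with the matrix. In Theorem 3, $k$ updates have about $k^2/4$ dimensions of possible outputs. Quadratic parameter counts of this kind go back to Paterson & Stockmeyer (1973).

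**Lower bounds for first-order methods.** Celentano et al. (2020) bound the error of general first-order methods for a fixed number of iterations in the proportional limit. Braverman et al. (2020) use Wishart Schur complements, as we do, to prove query lower bounds linear in $d$. Dereziński et al. (2026) and Shamir (2026) prove worst-case lower bounds for randomized matrix-vector solvers. In all these models, the algorithm learns about the matrix only through its products. Our oracle sees everything before choosing its coefficients, so those bounds do not apply to it.

**Algebraic expansion arguments.** Appendix B follows the strategy that Katz & Rogers (2018) use for the polynomial Wolff axioms. They select an algebraic family of lines, bound multiplicities by Bézout's theorem, and use that the Jacobian is polynomial along each line. Our setting additionally needs the deformation (5) and a low-rank argument that keeps the relevant degree at $O(E+k)$.

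## 6 DISCUSSION AND LIMITATIONS

**What this means for behavioral tests.** The exclusions reported by Anonymous (2026) remain valid for their declared classes. At $d=20$ and $k=12$, however, no gain in model accuracy could extend them to a rival that switches once from identity to Jacobi. A nonzero 12-update floor needs $d\ge49$ against every fixed pair of preconditioners, and $d\ge79$ against one arbitrary fixed matrix per layer. The alternative is to limit the rival's free scalars, as in Corollary 6(3).

**Scope of the collapse.** The exact runs use coefficients computed from the whole prompt, and these may be very large. They are not fast solvers, and we do not claim that transformers use them. For $s\ge3$, our construction attains the threshold with singular matrices and only approaches a zero floor with SPD ones. We do not determine the collapse budget of each individual menu.

**Scope of the lower bounds.** Theorems 4(1) and 5 require fixed menus, so they do not cover arbitrary switching with Jacobi. A factor $\sqrt{\log d}$ separates Corollary 6(2) from the collapse scale. We have not evaluated the constant in Theorem 5, and it gives no numerical certificate at $d=20$. We report no experiments.

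## 7 CONCLUSION

A Krylov oracle can be granted arbitrary coefficients because almost all of them are redundant. Changing the preconditioner removes that redundancy, one pair of unlike updates at a time. The floor keeps its rate while the number of free scalars is well below the dimension. For the best menu, it vanishes exactly when the updates and their unlike pairs together number at least $d$.

## A CONSTRUCTIONS THAT REMOVE THE FLOOR

Both $(S,w)$ and $(S,r)$ have densities. A minor that is rational in these variables is therefore nonzero almost surely once it is nonzero for one symmetric matrix and one vector.

### A.1 Proof of Theorem 3

By Lemma 2, the output set is the span of

$$(CS)^lS^iw,\qquad0\le i\le a,\quad0\le l\le b,\quad(i,l)\ne(0,0).\tag{7}$$

If $(a+1)(b+1)>d$, we need one instance in which these vectors span $\mathbb R^d$. Otherwise, we need one in which they and $w$ are linearly independent.

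**Fixed $C$.** Work in an orthonormal eigenbasis, with $C=\operatorname{diag}(c_u)$. Take $S=\operatorname{diag}(\lambda_u)$ and $w=\mathbf 1$. The vector indexed by $(i,l)$ has $u$th coordinate $c_u^l\lambda_u^{i+l}$.

Choose any set of at most $d$ pairs, allowing $(0,0)$, and assign them to distinct coordinates as $(i(u),l(u))$. In the corresponding minor, consider the coefficient of $\prod_u\lambda_u^{i(u)+l(u)}$. It is a product of determinants $\det(c_u^l)$, one for each value of $i+l$. Each has distinct positive nodes and distinct exponents, so it is nonzero by Descartes' rule of signs. Hence every set of at most $d$ of these vectors is independent almost surely, which proves both parts.

**Jacobi.** If $a\ge d$, the vectors with $l=0$ already span, by the previous case. Otherwise let $h=a+1\le d$.

Give $S$ the diagonal entries $\lambda_u=u$ for $u\le a$ and $\lambda_u=\varepsilon^u$ for $u>a$. Set $S_{u,u+h}=S_{u+h,u}=\lambda_{u+h}$, and set all other entries to zero. Take $w=e_1+\dots+e_h$. As $\varepsilon\to0$,

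$$S\to\operatorname{diag}(1,\dots,a,0,\dots,0),\qquad\operatorname{diag}(S)^{-1}S\to I+U,$$

where $Ue_u=e_{u+h}$, read as zero if $u+h>d$. It suffices to check the ranks in this limit.

There, $Sw,\dots,S^aw$ span $e_1,\dots,e_a$, and including $w$ adds $e_h$. The span of (7) splits over the residue classes of coordinates modulo $h$:

- In the class of $u\le a$, it is spanned by $(I+U)^le_u$ for $0\le l\le b$.
- In the class of $h$, it is spanned by $(I+U)^le_h$ for $1\le l\le b$.

If $h(b+1)>d$, each class has at most $b+1$ coordinates, and the last has at most $b$. On each class, $U$ is a shift and $I+U$ is invertible, so every class is spanned. If $h(b+1)\le d$, including $w$ gives a span of dimension $h(b+1)$, as required. □

### A.2 Proof of Theorem 4(2)

We may assume $s\le k$. Split $k$ into balanced parts $k_1,\dots,k_s$, and put $\bar k_i=k_1+\dots+k_{i-1}$. The capacities $k_i(1+\bar k_i)$ sum to $k+t_s(k)\ge d$. Partition the coordinates into blocks $I_1,I_2,\dots$, filling each to its capacity before starting the next. Let $C_i$ project onto $\mathbb R^{I_i}$. Stage $i$ consists of $k_i$ updates with $C_i$.

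By Lemma 2, stage $i$ can add to the previous output any vector of

$$U_i=\sum_{l=0}^{k_i-1}(C_iS)^l\operatorname{span}\{C_ir,\,C_iSp_1,\dots,C_iSp_{\bar k_i}\}.$$

The displayed vectors are polynomial in $(S,r)$ and the earlier coefficients. For each nonempty $I_i$, we exhibit an instance with $U_i=\mathbb R^{I_i}$.

On the union of the earlier blocks, let $S$ be diagonal with distinct entries and let $r=\mathbf 1$. Let each earlier stage $l$ generate $C_lr,(C_lS)C_lr,\dots$. Since $|I_l|\ge k_l$, these $\bar k_i$ directions are independent. They do not involve the entries of $(S,r)$ with an index in $I_i$.

We can therefore choose those entries so that $C_ir,C_iSp_1,\dots,C_iSp_{\bar k_i}$ are the indicators of $1+\bar k_i$ sets, each of size at most $k_i$, that partition $I_i$. Let the $I_i\times I_i$ block of $S$ be diagonal with distinct entries. Vandermonde determinants give $U_i=\mathbb R^{I_i}$.

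Thus, almost surely, $U_i=\mathbb R^{I_i}$ for a dense set of earlier coefficients. Outputs are continuous in the coefficients. By induction, the outputs after stage $i$ are dense in $\mathbb R^{I_1\cup\dots\cup I_i}$, so the floor is zero.

For fixed coefficients, outputs are also continuous in the menu. The promptwise distance for $(C_i+\varepsilon I)_i$ therefore tends to zero almost surely. It is at most $\|w\|$, and dominated convergence finishes the proof. □

## B PROOF OF THE HINDSIGHT BOUND

Let $\mu$ be the law of $\omega$. The *$\mu$-Jacobian* of a map is its absolute Jacobian determinant, multiplied by the ratio of the densities of $\mu$ at the image and at the source. Throughout, $c$ denotes an absolute constant that may increase from line to line.

### B.1 The deformation preserves gradients and has a rational inverse

The Schur complement $\Sigma$ is positive semidefinite, and its kernel is the range of $W$. Let $W_t=[w_t,p_1,\dots,p_{j-1}]$. Since $Y^\top x=0$, we have $Y^\top W_t=Y^\top W$, and hence $NW_t=Y$. Since $R_t$ fixes $V_{j-1}$ and annihilates $v_t$, we have $\Sigma R_tW_t=0$. Therefore

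$$S_tW_t=Y.\tag{8}$$

Because $\langle v,v_t\rangle>0$, the kernel of $R_t\Sigma R_t$ is exactly the range of $W_t$. The form $N$ is positive on that range, so $S_t$ is positive definite.

By (8), computing $Y$, $N$, and $\Pi$ from $(p,S',w')=(p,S_t,w_t)$ returns their original values. The inverse deformation $\chi_t(p,\omega')=(S,w)$ is

$$w=w'-\frac t{1+t}\Pi w',\qquad S=N+O(S'-N)O^\top,\qquad O=I-\frac{v'v^\top}{\langle v,v'\rangle},\tag{9}$$

where $v,v'$ are the projections of $w,w'$ onto $V_{j-1}^\perp$. This follows from $OR_t=O$ and $O\Sigma=\Sigma$. Having a smooth left inverse, the map $(p,\omega)\mapsto(p,\psi_t(p,\omega))$ is a diffeomorphism onto an open set.

### B.2 For fixed directions, the $\mu$-Jacobian is at least $J_t$

We use two standard facts about a Wishart matrix with identity covariance and $\nu$ degrees of freedom (Muirhead, 1982, Theorem 3.2.10).

- Its Schur complement with respect to a fixed $i$-dimensional subspace is Wishart on the orthogonal complement, with $\nu-i$ degrees of freedom. It is independent of the matrix's action on that subspace.
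- Its action on a fixed unit vector $u$ is $Au+\sqrt A\,\xi$, where $A\sim\chi^2_\nu$ and $\xi$ is an independent standard Gaussian in $u^\perp$.

Hold $p$ fixed and let $P=[p_1,\dots,p_{j-1}]$. Let $\widetilde S$ be the Schur complement of $S$ with respect to $V_{j-1}$, and put $g=\widetilde Sv$ and $f=g^\top w$. We describe $\omega$ by the coordinates $(SP,w,g,\Sigma)$.

Given $(SP,w)$, we have $g=Av+\|v\|\sqrt A\,\xi$ with $A\sim\chi^2_{n-j+1}$, and $f=\|v\|^2A$. The component of $g$ along $v$ is $\|v\|A$. Given $A$, the other $d-j$ components are Gaussian with variance $f$. The conditional density of $g$ is thus a constant times

$$\|v\|^{-(n-j)}f^{(n-d-1)/2}e^{-\|g\|^2/(2f)}.$$

The deformation fixes $SP$ and $g$, since both are functions of $Y$. The range of $Y$ equals that of $[g,SP]$, so these two coordinates determine $\Pi$. Given them, $w$ is mapped linearly by $I+t\Pi$. This map has determinant $(1+t)^m$ and preserves $f$. The coordinates $(SP,w,g)$ therefore contribute

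$$(1+t)^me^{(\|w\|^2-\|w_t\|^2)/2}\big(\|v\|/\|v_t\|\big)^{n-j}.$$

Given those coordinates, $\Sigma$ is Wishart with $n-j$ degrees of freedom on $\ker W^\top$. Relative to the congruence-invariant measure, its density is proportional to $(\det\Sigma)^{(n-j)/2}e^{-\operatorname{tr}\Sigma/2}$.

The map $R_t:\ker W^\top\to\ker W_t^\top$ has singular values $1,\dots,1,\cos\phi$, where $\phi$ is the angle between $v$ and $v_t$. Congruence by $R_t$ multiplies the determinant by $\cos^2\phi$ and does not increase the trace. So $\Sigma$ contributes at least $(\cos\phi)^{n-j}$. Multiplying the two contributions gives (6).

### B.3 Selecting coefficients algebraically

Multiply the polynomials defining $\mathcal B$, including the square of the regularity polynomial, and substitute $p=p(\theta,\omega)$. The result is a polynomial $Q(\theta,\omega)$ of degree at most $d^c$. It is positive on each open fiber $\mathcal B_\omega$ and vanishes on the boundary of that fiber. Put

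$$\Xi(\theta,\omega)=\theta-\nabla_\theta\log Q(\theta,\omega).$$

By Sard's theorem and Fubini's theorem, some $\theta_0$ is a regular value of $\Xi(\cdot,\omega)$ for almost every $\omega$. Define

$$\Gamma=\{(\theta,\omega)\in\mathcal B:\ \Xi=\theta_0,\ \det\partial_\theta\Xi\ne0\}.$$

If $E=0$, simply take $\Gamma=\mathcal B$. Projection from $\Gamma$ to $\omega$ is a local diffeomorphism. Let $\bar\mu$ be the pullback of $\mu$, and let $\Gamma_0$ be the part of $\Gamma$ over $\Omega_0$.

On a nonempty fiber, $\log Q-\|\theta-\theta_0\|^2/2$ attains its maximum, and a maximizer solves $\Xi=\theta_0$. The probability in Proposition 7 is therefore at most $\bar\mu(\Gamma_0)$.

### B.4 Bounding multiplicity

For $0\le t\le T$, define $\Phi_t(\theta,\omega)=\psi_t(p(\theta,\omega),\omega)$ near $\Gamma_0$. By (8) and induction along the run, the coefficients $\theta$ generate the same $p_1,\dots,p_j$ on $\omega'=\Phi_t(\theta,\omega)$ as on $\omega$. Hence

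$$\omega=\chi_t\big(p(\theta,\omega'),\omega'\big).$$

In particular, $(\theta,\omega)\mapsto(\theta,\omega')$ is a local diffeomorphism. Each preimage of $\omega'$ in $\Gamma_0$ is determined by its $\theta$, which solves

$$\Xi\big(\theta,\chi_t(p(\theta,\omega'),\omega')\big)=\theta_0 .\tag{10}$$

In the coordinates $(\theta,\omega')$, equation (10) defines $\Gamma$ and $\Phi_t$ is the projection to $\omega'$. So $\Phi_t|_\Gamma$ has invertible derivative exactly at the nondegenerate solutions of (10).

Clearing denominators, which do not vanish at these solutions, gives $E$ polynomial equations of degree at most $d^c$. By Bézout's theorem, they have at most $d^{cE}$ nondegenerate solutions. The area formula now gives

$$\int_{\Gamma_0}(\mu\text{-Jacobian of }\Phi_t)\,d\bar\mu\le d^{cE}.\tag{11}$$

### B.5 The correction to the Jacobian has low degree

Near a point of $\Gamma_0$, write $\theta=\vartheta(\omega)$. The pair $(\theta,p)$ is determined by $H=0$, where

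$$H(\theta,p,\omega)=\Big(\theta-\vartheta(\omega),\ \Big(p_i-o_i-C_{\sigma_i}S\sum_{l<i}\gamma_{il}(\theta)p_l\Big)_{i\le j}\Big).$$

The matrix $\partial_{(\theta,p)}H$ is unit lower triangular. By (8), the second block of $H$ is unchanged when $\omega$ is replaced by $\psi_t(p,\omega)$, whether or not $H=0$.

Evaluate the Jacobian determinant of $(\theta,p,\omega)\mapsto(H,\psi_t)$ by each of its two Schur complements. This gives

$$\det D\Phi_t=\Delta(t)\det\partial_\omega\psi_t,\qquad\Delta(t)=\det\begin{pmatrix}I_E&-D\vartheta\,\partial_p\chi_t\\ H_\theta&H_p(t)\end{pmatrix}.\tag{12}$$

Here $H_\theta$ and $H_p(t)$ are the derivatives of the second block of $H$. They and $\partial_p\chi_t$ are evaluated at $(S_t,w_t)$, while $D\vartheta$ is evaluated at $\omega$. Since $\chi_0$ is the identity for every $p$, we have $\Delta(0)=1$.

Now fix the point and vary $t$. Let

$$h(t)=\langle v,v_t\rangle\|v_t\|^2/\|v\|^4 .$$

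This is a polynomial of degree at most three, with $h(0)=1$ and $0<h\le27/8$ on $[0,T]$. Call a function *tame* if it is a polynomial of degree at most $c$ divided by $h^c$. Arbitrary sums, and products of boundedly many factors, preserve tameness. The entries of $w_t$, $v_t$, $S_t$, and $O$ are tame, as is $1/\langle v,v_t\rangle$.

**The first $E$ rows.** Differentiate (9) in a direction $\dot p$, holding $(S',w')$ fixed at $(S_t,w_t)$. Then

$$\dot Y=S_t[0,\dot P],\qquad(W_t^\top Y)^{\boldsymbol\cdot}=[0,\dot P]^\top Y+Y^\top[0,\dot P].$$

Since $Y$ and $W_t^\top Y$ do not vary with $t$, the derivatives $\dot N$ and $\dot\Pi$ are linear in $(\dot p,\dot Y)$ with coefficients independent of $t$. They are therefore tame. The derivative $\dot v'$ is affine in $t$. Next,

$$\dot w=-\frac t{1+t}\dot\Pi w_t,$$

and $\dot v$ is linear in $(\dot p,\dot w)$ with constant coefficients. Finally, $\dot S$ is linear in $(\dot N,\dot v,\dot v')$ with tame coefficients. Each of the first $E$ rows in (12) thus becomes tame after multiplication by $1+t$.

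**The remaining rows.** The block $H_\theta$ involves the prompt only through $Y$, so it is constant in $t$. Write $v_t=v+t\widetilde x$. Since $\Sigma v=0$, the columns of $S_t-S$ lie in the fixed space $\operatorname{span}\{v,\widetilde x,\Sigma\widetilde x\}$.

The $i$th block row of $H_p(t)-H_p(0)$ consists of scalar multiples of $C_{\sigma_i}(S_t-S)$. After a rotation of each block row that does not depend on $t$, at most $3j$ rows vary with $t$. Those rows are tame.

Combining the two kinds of rows,

$$\Delta(t)=\frac{\pi(t)}{(1+t)^E\,h(t)^{c(E+3j)}},\qquad\pi(0)=1,\quad\deg\pi\le c(E+3j),\tag{13}$$

for a polynomial $\pi$ that depends on the point.

### B.6 Averaging along the deformation

For complex $\beta\neq0$ and $u\in[0,1]$, we have $|1-\beta u|\ge|u-\min(1,|\beta|^{-1})|$. Hence

$$\int_0^1\log|1-\beta u|\,du\ge-1-\log2 .$$

Factoring $\pi$ and using (13),

$$\frac1T\int_0^T\log\big((1+t)^E|\Delta(t)|\big)\,dt\ge-c(E+j).$$

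By Appendix B.2 and (12), the integrand in (11) is at least $J_t|\Delta(t)|$. Average (11) over $t\in[0,T]$ and apply Jensen's inequality at each point of $\Gamma_0$. The result is

$$\bar\mu(\Gamma_0)\,e^{L-c(E+j)}\le d^{cE}.$$

Together with Appendix B.3, this proves Proposition 7. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 Removing degenerate runs

Add offsets $o=(o_1,\dots,o_k)$ to (2). For fixed $(\theta,\omega)$, the map from offsets to directions is an affine bijection.

For almost every $\omega$, the regularity polynomial is not identically zero in $p$:

- In the oblique case, choose $p_1,\dots,p_{j-1}$ so that $W$ has full rank, and take $p_j=w$.
- In the orthogonal case, which we use only when $2j\le d$, take $p_i=S^{2i}w$. The columns of $[P_+,Y]$ are then $Sw,\dots,S^{2j}w$ in some order.

By Fubini's theorem, almost every $o$ has the following property: almost surely, every rational $\theta$ gives a run that is regular at every step.

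The distance $\rho_k$ is an infimum of continuous functions of $(\theta,o)$. If $\rho_k<\varepsilon$ for some $\theta$ at $o=0$, then the same holds for some rational $\theta$ and all sufficiently small $o$. By Fatou's lemma, a bound on $\mathbb P\{\rho_k<\varepsilon\text{ for some rational }\theta\}$ that is uniform over these offsets also bounds $\mathbb P\{\inf_\theta\rho_k<\varepsilon\}$ at $o=0$. This applies equally to finitely many families at once.

The bounds below are uniform in $o$, so we may restrict attention to regular runs.

### C.2 Proof of Theorem 4(1)

Fix a schedule and use the normal form (4), so that $E\le t_s(k)$. Take the oblique projector. At every step,

$$m-E\ge d-k-t_s(k)\ge1 .$$

Choose $K=K(n,d)\ge1$ so that $\Omega_0=\{\|w\|\le K,\ \operatorname{cond}(S)\le K^2\}$ has probability at least $3/4$. For $0<\varepsilon'\le1$ and $0<\varepsilon\le\varepsilon'/(2K)$, let $\mathcal B$ be defined by $\rho_{j-1}>\varepsilon'$ and $\rho_j<\varepsilon$. Squared distances are ratios of Gram determinants, so these inequalities have the form required in Proposition 7.

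We first bound $x$ on $\mathcal B$ when $\omega\in\Omega_0$. Let $e$ be the projection of $w$ onto $V_j^\perp$. Then $x=\Pi e$ and $x-e\in V_j=V_{j-1}+\mathbb R(v-e)$. For some scalar $\beta$,

$$x=(1-\beta)e+y,\qquad y\in\beta v+V_{j-1}.$$

Since $y$ lies in the range of $W$, we have $x^\top Sy=0$. Pythagoras' theorem in the $S$-norm gives $\|x\|,\|y\|\le K|1-\beta|\rho_j$. Also $\|y\|\ge|\beta|\rho_{j-1}$. It follows that $|\beta|\le|1-\beta|/2$, so $|\beta|\le1$ and $\|x\|\le2K\varepsilon$.

Take $T=\varepsilon'/(4K\varepsilon)$. Then $T\|x\|\le\varepsilon'/2\le\|v\|/2$. On $[0,T]$, equation (6) gives

$$\frac{J_t}{(1+t)^E}\ge(1+t)\,e^{-(K+1)^2/2}(2/9)^n .$$

The average of $\log(1+t)$ over $[0,T]$ is at least $\log T-1$. Proposition 7 therefore yields

$$\mathbb P\{\omega\in\Omega_0:\ \rho_{j-1}>\varepsilon'\text{ and }\rho_j<\varepsilon\text{ for some regular run}\}\le C(n,d)\,\frac\varepsilon{\varepsilon'},\tag{14}$$

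with a constant independent of the menu.

Choose $\varepsilon_0\in(0,1]$ with $\mathbb P\{\|w\|<\varepsilon_0\}\le1/4$, and put $\varepsilon_j=\tau^j\varepsilon_0$. A run with $\rho_0\ge\varepsilon_0$ and $\rho_k<\varepsilon_k$ has a step with $\rho_{j-1}>\varepsilon_{j-1}/2$ and $\rho_j<\varepsilon_j$.

For small enough $\tau=\tau(n,d,s)$, the sum of (14) over the $k$ steps and $s^k$ schedules is at most $1/4$. With probability at least $1/4$, every run then has $\rho_k\ge\varepsilon_k$. The floor is at least $\varepsilon_k^2/(4d)$. □

### C.3 Proof of Theorem 5

Put $\Lambda=(E+k)\log d+\log M$ and $\eta=c_1\sqrt{\Lambda/d}$, where $c_1\ge2$ is a large absolute constant. Set $\delta=5\eta$, so that $\eta<1/5$. Since $\Lambda\ge k\log2$, we have $2k/d\le\eta$.

Take the orthogonal projector. Its rank is $m=d-2j\ge(1-\eta)d$, and it satisfies

$$\|x\|\le\rho_j\le\|v\|,\qquad v_t=v+tx,\qquad\langle v,x\rangle=\langle w,x\rangle=\|x\|^2 .$$

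**One step.** Writing $u=\|x\|^2/\|v\|^2$,

$$\frac{\langle v,v_t\rangle}{\|v_t\|^2}=\frac{1+tu}{1+tu+t(1+t)u}\ge e^{-t(1+t)u}.$$

Substituting in (6),

$$\log J_t\ge m\log(1+t)-t(1+t)\|x\|^2\Big(1+\frac n{\|v\|^2}\Big).$$

Let $\mathcal B$ be defined by $\|x\|^2(1+n/\|v\|^2)<(1-\eta)m$. After clearing Gram determinants, this is a polynomial inequality of degree at most $10d$. On $\mathcal B$,

$$\log J_t\ge m\big(\eta t-\tfrac32t^2\big).$$

Apply Proposition 7, with $\Omega_0$ the set of all prompts, $T=\eta/2$, and $L=m\eta^2/8-E$. Sum over the $k$ steps and $M$ families. For large $c_1$, the total probability is at most $1/(2d)$. The chi-square lower tail also gives

$$\mathbb P\{\|w\|^2<(1-\eta)d\}\le e^{-d\eta^2/4}\le\frac1{2d}.$$

**Iteration.** With probability at least $1-1/d\ge1-\eta$, every regular run thus satisfies

$$\frac d{\rho_0^2}\le\frac1{1-\eta},\qquad\frac d{\rho_j^2}\le\frac1{(1-\eta)^2}\Big(1+\frac nd\cdot\frac d{\rho_{j-1}^2}\Big)\quad(1\le j\le k).$$

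Let $G=\sum_{i=0}^k(n/d)^i$. Iterating gives $\rho_k^2/d\ge(1-\eta)^{2k+1}/G$. By Appendix C.1, the oracle's risk is at least $(1-\eta)^{2k+2}/G$.

**Comparison with the identity floor.** For $k<d$, the law of Paquette & Trogdon (2023, Theorem 1.2(b)), in the form given by Anonymous (2026, Appendix G), states that

$$F_{n,k}^2=\mathbb E\Big(\sum_{j=0}^k\prod_{i=1}^j\frac{A_i}{B_i}\Big)^{-1},\qquad A_i\sim\chi^2_{n-i+1},\quad B_i\sim\chi^2_{d-i},$$

with all variables independent. For $i\le k$,

$$\mathbb E\frac{B_i}{A_i}=\frac{d-i}{n-i-1}\le\frac{d/n}{1-\eta}.$$

The function $(y_0,\dots,y_k)\mapsto(\sum_j1/y_j)^{-1}$ is increasing and concave on positive vectors. Jensen's inequality gives $F_{n,k}^2\le(1-\eta)^{-k}/G$. The oracle's risk is therefore at least

$$(1-\eta)^{3k+2}F_{n,k}^2\ge(1-5\eta)^kF_{n,k}^2 .\qquad\square$$
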